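\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Cournot--Nash Equilibria for a Coupled Hydrogen and Electricity Market with Subsonic Euler Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a coupled hydrogen and electricity market in which the gas obeys the quasilinear isothermal Euler equations, without linearization or viscosity. The network may contain cycles, the flow may contain shocks, and the pressure is continuous at junctions. A decision is feasible if some entropy solution realizes it within the operational bounds. We prove that a generalized Nash equilibrium exists, provided that inverse demand is affine, gas enters and leaves at nodes of degree one, the bounds confine the state to a compact subsonic set away from vacuum, and some decision is feasible. No smallness or bounded variation is assumed. The main step shows that the junction conditions pass to the limit under every Mach number bound below one. We also prove weak--strong uniqueness for subsonic network flows and correct the existence result for an earlier linearized model.
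\end{abstract}

\section{Introduction}

Surplus wind and solar power can be turned into hydrogen, held in a pipeline, and later sold or converted back. When several firms share the pipeline, what each of them can do depends on the others and on the dynamics of the gas. Dvurechensky, Geiersbach, Hinterm\"uller, Kannan, Kater and Z\"ottl \cite{DGH} formulated this situation as a generalized Nash equilibrium problem (GNEP). Their existence result concerns a tree of pipes of equal diameter, on which the convective term is dropped, the friction is linearized, and a viscosity is added. They name nonlinear constraints as an open direction.

In this paper, we remove all of these simplifications. Theorem~\ref{thm:main} gives an equilibrium for the full isothermal Euler equations on a finite network, which may have cycles and pipes of different diameters. As in \cite{DGH}, inverse demand is affine, gas is exchanged at nodes of degree one, and the feasible set is assumed to be nonempty. The one new restriction on the data is that the operational bounds keep the pressure away from zero and the Mach number below one, as is the case in pipeline operation. We take the decisions in $L^2$ rather than in $H^1$. Some change of this kind is necessary: the existence claim of \cite{DGH} fails in $H^1$, and we give a counterexample and a corrected statement for that model.

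Three lines of research are close to ours. The first concerns GNEPs constrained by a partial differential equation (PDE); see \cite{HSK,KKSW}, and \cite{Grimm} for a gas market with a linearized viscous pipe. Recently, Bongarti and Hinterm\"uller \cite{BH26} proved existence for state constrained games with linear hyperbolic equations, including the linearized Euler system on trees. These results use convexity of the constraints, which is not available here. We use instead the well-known potential of the affine Cournot game \cite{Slade,MS}, which is also exploited for network markets in \cite{CFMV}. This reduces the problem to the weak compactness of the feasible set.

The second line concerns the control of nonlinear gas networks by a single decision maker. Optimal controls are known to exist for the semilinear equations \cite{BH23}. For the quasilinear equations they are known to exist among perturbations of a subsonic state that are small in $BV$ \cite{CGHS} or in $H^2$ \cite{GHSZ}. In our market, the only a priori information is a pointwise bound.

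The third line is the theory of bounded entropy solutions. Inside a pipe, such solutions form a compact set by the work of DiPerna \cite{DiPerna} and, for isothermal gas, of Huang and Wang \cite{HW}. Talamini \cite{Talamini} recently showed that bounded entropy solutions of genuinely nonlinear $2\times2$ systems have strong traces. We include short proofs of the versions we need and claim no novelty for these two facts. They do not settle what happens at a junction. There the traces of a sequence might oscillate in time, and the pressure, unlike the mass and momentum fluxes, need not commute with weak limits. The large data theory on networks of \cite{Holle,HHW} works with coupling conditions expressed through entropy fluxes. Our main technical result, Lemma~\ref{lem:junction}, shows that the usual condition of equal pressures \cite{BHK} excludes such oscillations throughout the subsonic range. To our knowledge, this lemma, the resulting compactness theorem, and the weak--strong uniqueness theorem for this coupling are new.

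Section~\ref{sec:model} sets up the game, Section~\ref{sec:existence} contains the results and their proofs, and Section~\ref{sec:conclusion} lists what remains open. Traces are treated in Appendix~\ref{app:trace} and the model of \cite{DGH} in Appendix~\ref{app:linear}.

\section{Equilibrium model}\label{sec:model}

We consider $N$ firms over a time horizon $[0,T]$. The market and the power grid are those of \cite{DGH}, whose notation we keep.

\subsection{Network topology}

The power grid $(\V^E,\mathcal E^E)$ and the hydrogen network $(\V^H,\mathcal E^H)$ are finite directed graphs without loops. Cycles are permitted. The common nodes are the power-to-gas stations $\V^{\rm PtG}$ and the gas-to-power stations $\V^{\rm GtP}$. Sales take place at $\V^s$, and electricity is generated at $\V^g\supset\V^{\rm GtP}$. Gas is exchanged at the boundary nodes, which form the disjoint union
\[
\V^H_\partial=\V^{\rm PtG}\cup\V^{\rm GtP}\cup(\V^s\cap\V^H).
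\]
Each boundary node meets exactly one pipe. The nodes in $\V_0^H=\V^H\setminus\V^H_\partial$ are called junctions.

We identify a pipe $e$ with $[0,\ell_e]$ and put $Q_e=(0,\ell_e)\times(0,T)$. The set of pipes meeting $\nu$ is $\mathcal E(\nu)$. We set $n^e(\nu)=-1$ if $e$ starts at $\nu$ and $n^e(\nu)=1$ if it ends there.

\subsection{Agent's decisions and objective}

\paragraph{Decisions.}
Agent $i$ chooses rates of generation $g_{i\nu}$ on $\V^g$, of sale $s_{i\nu}$ on $\V^s$, and of conversion $c_{i\nu}$ on $\V^{\rm PtG}$. At other nodes these symbols mean zero. All rates belong to $L^2(0,T)$. We write $u_i=(g_i,s_i,c_i)$ and denote the Hilbert space of all $u=(u_1,\dots,u_N)$ by $U$. With efficiencies $\eta_\nu$, the signed injection of gas by agent $i$ is
\[
\hat q_{i\nu}=\eta_\nu(c_{i\nu}-g_{i\nu}-s_{i\nu}),\qquad\nu\in\V^H_\partial.
\]
The set $U_{\rm ad}\subset U$ is defined by the private constraints
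\begin{equation}\label{eq:private}
0\le g_{i\nu}\le g_\nu^{\max},\quad 0\le s_{i\nu}\le s_\nu^{\max},\quad 0\le c_{i\nu}\le c_\nu^{\max},\quad
\int_0^T\sum_{\nu\in\V^H_\partial}\hat q_{i\nu}\D t\ge0 .
\end{equation}
Boundary pressures cannot be prescribed in addition to the flows in the inviscid model, so we treat them as part of the state; see Remark~\ref{rem:ext}.

\paragraph{Objective.}
Let $S_\nu=\sum_js_{j\nu}$, and let $\bar a_\nu(t)-\bar b_\nu(t)S_\nu(t)$ be the expected price at $\nu$. With unit costs $\kappa_{i\nu}$, the expected profit of agent $i$ is
\[
f_i(u)=\int_0^T\sum_{\nu\in\V^s}s_{i\nu}(\bar a_\nu-\bar b_\nu S_\nu)\D t-\mathcal K_i(u_i),\qquad
\mathcal K_i(u_i)=\int_0^T\sum_\nu\kappa_{i\nu}(g_{i\nu}+c_{i\nu})\D t .
\]

\subsection{Operational constraints}

\paragraph{Electricity network.}
With distribution factors $\hat A_{e\nu}$ and line capacities $\theta_e$, we require for almost every $t$, every $i$ and every $e\in\mathcal E^E$ that
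\begin{equation}\label{eq:grid}
\sum_{\nu\in\V^E}(s_{i\nu}+c_{i\nu}-g_{i\nu})=0,\qquad
\sum_{\nu\in\V^E}\hat A_{e\nu}\sum_{j=1}^N(s_{j\nu}+c_{j\nu}-g_{j\nu})\le\theta_e .
\end{equation}

\paragraph{Gas network constraints.}
Pipe $e$ has cross section $A_e$, diameter $d_e$, friction coefficient $\lambda_e$ and slope $\alpha_e$. We choose units in which the speed of sound is one, so that the pressure $p$ equals the density. If $q$ is the mass flow, we put $m=q/A_e$, and $v=m/p$ is the signed Mach number. The state $y=(p,m)$ obeys the isothermal Euler equations
\begin{equation}\label{eq:euler}
y_t+J(y)_x=R_e(y),\qquad
J(y)=\begin{pmatrix}m\\ p+m^2/p\end{pmatrix},\quad
R_e(y)=\begin{pmatrix}0\\ -\frac{\lambda_e}{2d_e}\frac{m|m|}{p}-\hat g\,p\sin\alpha_e\end{pmatrix},
\end{equation}
where $\hat g$ is the gravitational constant. Given total injections $\mathfrak q=(\mathfrak q^\nu)$, the nodal conditions are
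\begin{align}
&-n^e(\nu)A_em^e(\nu,t)=\mathfrak q^\nu(t), &&\nu\in\V^H_\partial,\ e\in\mathcal E(\nu),\label{eq:bc}\\
&p^e(\nu,t)=p^{e'}(\nu,t)\ \ \forall e,e'\in\mathcal E(\nu),\qquad \sum_{e\in\mathcal E(\nu)}n^e(\nu)A_em^e(\nu,t)=0, &&\nu\in\V^H_0.\label{eq:cc}
\end{align}

Shocks can form, so we use entropy solutions. For $\xi\ne\pm1$ consider the entropy pairs of \cite{HW},
\[
E_\xi(y)=\exp\Big(\frac{\log p+\xi v}{1-\xi^2}\Big),\qquad F_\xi(y)=(v+\xi)E_\xi(y).
\]
They are convex for $-1<\xi<1$; see \eqref{eq:hess}. Let $\mathcal S=\{(p,m):|m|<p\}$ be the subsonic region.

\begin{definition}\label{def:state}
A \emph{network state} with data $(y_0,\mathfrak q)$ is a family of measurable functions $y^e$ on $Q_e$, $e\in\mathcal E^H$, each with values in a compact subset of $\mathcal S$, with the following properties. For all $0\le\phi\in C_c^1((0,\ell_e)\times[0,T))$ and $\xi\in(-1,1)$, the function $y=y^e$ satisfies
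\begin{align}
\iint_{Q_e}\big(y\phi_t+J(y)\phi_x+R_e(y)\phi\big)+\int_0^{\ell_e}y_0^e\,\phi(x,0)\D x&=0,\label{eq:weak}\\
\iint_{Q_e}\big(E_\xi(y)\phi_t+F_\xi(y)\phi_x+DE_\xi(y)R_e(y)\phi\big)+\int_0^{\ell_e}E_\xi(y_0^e)\phi(x,0)\D x&\ge0.\label{eq:entropy}
\end{align}
Moreover, its strong traces, which exist by Lemma~\ref{lem:trace}, satisfy \eqref{eq:bc} and \eqref{eq:cc} for almost every $t$.
\end{definition}

Imposing \eqref{eq:entropy} for all smooth convex entropies would change none of our proofs. Finally, the operational bounds are
\begin{equation}\label{eq:sc}
y^e(x,t)\in K_e\quad\text{for almost all }(x,t)\in Q_e,\ e\in\mathcal E^H,
\end{equation}
with given sets $K_e$. The standard example is $p_e^{\min}\le p\le p_e^{\max}$ and $0\le q\le q_e^{\max}$, where $q_e^{\max}<A_ep_e^{\min}$.

\subsection{The overall model}

Fix an initial state $y_0$. The feasible set $\mathfrak F$ consists of all $u\in U_{\rm ad}$ that satisfy \eqref{eq:grid} and for which some network state with data $(y_0,\sum_i\hat q_i)$ satisfies \eqref{eq:sc}. Thus solvability of the PDE is part of feasibility. Given $u_{-i}$, agent $i$ solves
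\begin{equation}\label{eq:game}
\max_{u_i}\ f_i(u_i,u_{-i})\quad\text{subject to}\quad(u_i,u_{-i})\in\mathfrak F .
\end{equation}
A \emph{generalized Nash equilibrium} is a point $\bar u\in\mathfrak F$ such that, for every $i$, $\bar u_i$ is a global solution of \eqref{eq:game} given $\bar u_{-i}$. Profits do not depend on the state, so the game is well defined whether or not the state is unique.

\section{Existence of an equilibrium}\label{sec:existence}

We list the assumptions in Section~\ref{sec:ass}, study the PDE in Section~\ref{sec:pde}, and return to the game in Section~\ref{sec:proof}.

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}\label{ass}
(i) (Objectives) The functions $\bar a_\nu,\bar b_\nu\in L^\infty(0,T)$ and the costs $\kappa_{i\nu}$ are nonnegative.\\
(ii) (Capacities) The efficiencies $\eta_\nu$, the bounds in \eqref{eq:private} and the capacities $\theta_e$ are positive and finite.\\
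(iii) (Gas network) We have $A_e,d_e,\ell_e>0$ and $\lambda_e\ge0$.\\
(iv) (State constraints) Each $K_e$ is a compact subset of $\mathcal S$, and $y_0^e$ is measurable with values in $K_e$.
\end{assumption}

By (iv), there is an $M<1$ with $|v|\le M$ on all $K_e$. The sets $K_e$ need be neither small nor convex.

We write $\av{\mu,h}=\int h\D\mu$ and use two standard tools \cite{Tartar,Murat}; see also \cite[Chapter XVII]{Dafermos}.

First, a sequence $y^n$ of measurable functions with values in a compact set has a subsequence that generates a \emph{Young measure}. This is a family $(\mu_z)$ of probability measures such that $h(y^n)$ converges weakly-$*$ to $z\mapsto\av{\mu_z,h}$ for every continuous $h$. If almost all $\mu_z$ are Dirac masses, the subsequence converges in $L^1_{\rm loc}$.

Second, let $(a_n,b_n)\rightharpoonup(a,b)$ and $(a_n',b_n')\rightharpoonup(a',b')$ weakly-$*$ in $L^\infty$ on an open subset of $\R^2$. If $\partial_ta_n+\partial_xb_n$ and $\partial_ta'_n+\partial_xb'_n$ are locally bounded sequences of measures, then $a_nb_n'-a_n'b_n\rightharpoonup ab'-a'b$. This is the \emph{div--curl lemma}, combined with Murat's lemma.

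\subsection{Compactness and uniqueness of solutions to the PDE}\label{sec:pde}

The first theorem of this section is what the game requires.

\begin{theorem}\label{thm:compact}
Suppose Assumption~\ref{ass}(iii)--(iv) holds. Let $y^n$ be network states with data $(y_0^n,\mathfrak q^n)$ that satisfy \eqref{eq:sc}. Assume that $y_0^{n,e}$ takes values in $K_e$, that $y_0^n\to y_0$ in $L^1$, and that $\mathfrak q^n\rightharpoonup\mathfrak q$ in $L^2$. Then a subsequence converges in $L^1$ to a network state with data $(y_0,\mathfrak q)$ that satisfies \eqref{eq:sc}. The traces at the junctions converge in $L^1(0,T)$.
\end{theorem}

The second shows that admitting weak solutions does not distort the notion of feasibility. If a decision has a subsonic Lipschitz state, then that state alone decides whether the decision is feasible.

\begin{theorem}\label{thm:ws}
Suppose Assumption~\ref{ass}(iii) holds, and let $\bar y$ be a network state that is Lipschitz continuous on every $Q_e$. Then $\bar y$ is the only network state with its data.
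\end{theorem}

Both proofs need some preparation.

\paragraph{Properties of the entropies.}
With $\gamma=1/(1-\xi^2)$, differentiation with respect to $(p,m)$ gives $DF_\xi=DE_\xi\,DJ$ and
\begin{equation}\label{eq:hess}
DE_\xi=\frac{\gamma E_\xi}{p}\,(1-\xi v,\ \xi),\qquad
D^2E_\xi=\frac{\gamma^2\xi^2E_\xi}{p^2}\begin{pmatrix}1-2\xi v+v^2&\xi-v\\ \xi-v&1\end{pmatrix}.
\end{equation}
The last matrix has determinant $1-\xi^2$, so $D^2E_\xi$ is positive definite for $0<|\xi|<1$. In terms of the Riemann invariants $w^\pm=\log p\pm v$,
\begin{equation}\label{eq:riem}
E_\xi=\exp\Big(\frac{w^+}{2(1-\xi)}+\frac{w^-}{2(1+\xi)}\Big).
\end{equation}
Replacing $m$ by $-m$ exchanges $w^+$ and $w^-$ and turns $(E_\xi,F_\xi)$ into $(E_{-\xi},-F_{-\xi})$. Together with $x\mapsto\ell_e-x$ and $\alpha_e\mapsto-\alpha_e$, this reverses a pipe and preserves Definition~\ref{def:state}. When studying one node, we may therefore assume that all its pipes start there.

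For $k\ge1$ we put
\begin{equation}\label{eq:xi}
\xi_1=1-\frac1{2k},\qquad\xi_2=1-\frac1{4k},\qquad\xi_3=1+\frac1{2k},
\end{equation}
and abbreviate $E_j=E_{\xi_j}$, $F_j=F_{\xi_j}$. Fix a compact set $K\subset\mathcal S$. By \eqref{eq:riem}, the functions $E_1,E_2,E_3$ are comparable on $K$ to $\exp(kw^+)$, $\exp(2kw^+)$, $\exp(-kw^+)$, with constants independent of $k$. Increasing functions of $w^+$ are nonnegatively correlated. Hence there is a constant $C$, depending only on $K$, such that for every probability measure $\mu$ on $K$,
\begin{equation}\label{eq:cheb}
\av{\mu,E_1}\av{\mu,E_2}\le C\av{\mu,E_1E_2},\qquad E_1E_3\le C\ \text{ on }K.
\end{equation}
Moreover, $(\av{\mu,E_1}\av{\mu,E_3})^{1/k}$ tends to $\exp(\max w^+-\min w^+)$, with the extrema taken over the support of $\mu$. Therefore
\begin{equation}\label{eq:dirac}
\limsup_{k\to\infty}\av{\mu,E_1}\av{\mu,E_3}<\infty\quad\Longrightarrow\quad w^+\text{ is constant on }\operatorname{supp}\mu .
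\end{equation}

\paragraph{Solutions on a single pipe.}
For functions with values in $K$, inequality \eqref{eq:entropy} implies, in the sense of distributions,
\begin{equation}\label{eq:H}
\partial_tE_\xi(y)+\partial_xF_\xi(y)\le C_\xi\qquad\text{for all }\xi\in(-1,1),
\end{equation}
with constants that do not depend on $y$. The next lemma goes back to \cite{DiPerna,HW}. The analytic continuation in its proof is the idea of \cite{HW}.

\begin{lemma}\label{lem:cc}
A sequence of $K$-valued functions satisfying \eqref{eq:H} on an open set, with common constants $C_\xi$, has a subsequence that converges almost everywhere.
\end{lemma}

\begin{proof}
The distributions $C_\xi-\partial_tE_\xi(y^n)-\partial_xF_\xi(y^n)$ are nonnegative and bounded in $W^{-1,\infty}_{\rm loc}$, so they are locally bounded measures. Pass to a subsequence that generates a Young measure. By the div--curl lemma, its value $\mu$ at almost every point satisfies
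\[
(\xi'-\xi)\av{\mu,E_\xi E_{\xi'}}=\av{\mu,E_\xi}\av{\mu,F_{\xi'}}-\av{\mu,E_{\xi'}}\av{\mu,F_\xi}
\]
for all rational $\xi,\xi'\in(-1,1)$. Both sides are holomorphic in each variable on the connected set $\mathbb C\setminus\{\pm1\}$, so the identity holds there. Put
\[
\Lambda_j=\frac{\av{\mu,F_j}}{\av{\mu,E_j}},\qquad\Gamma_{jl}=\frac{\av{\mu,E_jE_l}}{\av{\mu,E_j}\av{\mu,E_l}}>0 .
\]
Then $\Lambda_l-\Lambda_j=(\xi_l-\xi_j)\Gamma_{jl}$, and \eqref{eq:xi} gives $4\Gamma_{13}=\Gamma_{12}+3\Gamma_{23}\ge\Gamma_{12}$. By \eqref{eq:cheb}, it follows that $\av{\mu,E_1}\av{\mu,E_3}\le4C^2$ for all $k$. Thus $w^+$ is constant on the support of $\mu$ by \eqref{eq:dirac}. Replacing $m$ by $-m$ gives the same for $w^-$, so $\mu$ is a Dirac mass.
\end{proof}

For systems without source terms, strong traces were obtained in \cite{Talamini}. The following version is proved in Appendix~\ref{app:trace}.

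\begin{lemma}\label{lem:trace}
Let $y$ take values in $K$ and satisfy \eqref{eq:H} on $(0,\ell)\times(0,T)$. Then there is a $K$-valued function $y(0,\cdot)$ with
\[
\operatorname*{ess\,lim}_{x\downarrow0}\int_0^T|y(x,t)-y(0,t)|\D t=0,
\]
and likewise at $x=\ell$.
\end{lemma}

Cutting off near the ends of the pipe now extends \eqref{eq:weak} and \eqref{eq:entropy} to all Lipschitz functions $\phi\ge0$ that vanish at $t=T$. The right-hand sides become, respectively,
\begin{equation}\label{eq:green}
\sum_{\nu}n^e(\nu)\int_0^TJ(y(\nu,t))\phi(\nu,t)\D t\quad\text{and}\quad\sum_{\nu}n^e(\nu)\int_0^TF_\xi(y(\nu,t))\phi(\nu,t)\D t,
\end{equation}
where $\nu$ runs over the two ends of $e$.

\paragraph{Oscillations at a junction.}
Consider a junction whose pipes $j\in I$ all start there, and let $\vartheta_j=A_j/\sum_{l\in I}A_l$. The traces satisfying \eqref{eq:cc} and the Mach bound $M<1$ form the set
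\[
\mathcal C=\Big\{(y_j)_{j\in I}:\ p_j=p>0\text{ is independent of }j,\ \ |v_j|\le M,\ \ \sum_j\vartheta_jv_j=0\Big\}.
\]
In the next lemma, $\mu$ will describe the oscillations of a sequence of traces, and $\bar y$ will be the trace of the limit. The hypotheses are boundary entropy inequalities in the spirit of \cite{DL}.

\begin{lemma}\label{lem:junction}
Let $\mu$ be a compactly supported probability measure on $\mathcal C$. For $j\in I$, let $\bar y_j$ satisfy $\bar p_j>0$, $|\bar v_j|\le M$ and
\begin{equation}\label{eq:layer}
J(\bar y_j)=\av{\mu,J(y_j)},\qquad F_\xi(\bar y_j)\le\av{\mu,F_\xi(y_j)}\quad\text{for all }\xi\in(-1,1).
\end{equation}
Then $\mu$ is the Dirac mass at $(\bar y_j)_{j\in I}$. In particular, $(\bar y_j)_{j\in I}\in\mathcal C$.
\end{lemma}

\begin{proof}
\emph{Step 1: a one-sided bound.} For $-1<\xi<-M$, the inequality in \eqref{eq:layer} reads
\[
\av{\mu,|v_j+\xi|E_\xi(y_j)}\le|\bar v_j+\xi|E_\xi(\bar y_j).
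\]
Raise it to the power $2(1+\xi)$ and let $\xi\downarrow-1$. By \eqref{eq:riem}, we obtain $w^-(y_j)\le w^-(\bar y_j)$ almost everywhere, that is,
\[
\zeta_j:=\log(\bar p_j/p)+v_j-\bar v_j\ge0\qquad\mu\text{-almost everywhere}.
\]

\emph{Step 2: moments.} Put $P=\av{\mu,p}$, and let $\EE$ and $\Var$ refer to the probability measure $p\mu/P$. This measure is the same for all pipes, because they share the pressure. Let $\tau_j=\bar p_j/P$ and $V_j=\EE v_j\in[-M,M]$. The two components of the equality in \eqref{eq:layer} give
\[
V_j=\tau_j\bar v_j,\qquad1+\EE v_j^2=\tau_j(1+\bar v_j^2),
\]
and hence
\begin{equation}\label{eq:var}
\Var v_j=\frac{\tau_j-1}{\tau_j}\,(\tau_j-V_j^2).
\end{equation}
Since $V_j^2/\tau_j=V_j\bar v_j<1$, it follows that $\tau_j\ge1$. Jensen's inequality for $p\log p$ gives $\EE\log p\ge\log P$. Using also $\log\tau\le(\tau-1/\tau)/2$ for $\tau\ge1$, we find
\begin{equation}\label{eq:zeta}
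0\le\EE\zeta_j\le\log\tau_j+V_j-\frac{V_j}{\tau_j}\le\frac{\tau_j-1}{\tau_j}\Big(\frac{\tau_j+1}{2}+V_j\Big).
\end{equation}

\emph{Step 3: summation over the pipes.} On $\mathcal C$ we have $\sum_j\vartheta_j(v_j-V_j)=0$. Since $\zeta_j-v_j+\log p$ is constant and $\zeta_j\ge0$,
\[
\sum_j\vartheta_j\Var v_j=\sum_j\vartheta_j\EE\big[(v_j-V_j)\zeta_j\big]\le\sum_j\vartheta_j(M-V_j)\,\EE\zeta_j .
\]
Inserting \eqref{eq:var} and \eqref{eq:zeta} and rearranging yields
\[
\sum_j\vartheta_j\frac{\tau_j-1}{\tau_j}\Big[(1-M)(1+V_j)+(\tau_j-1)\Big(1-\frac{M-V_j}{2}\Big)\Big]\le0 .
\]
Each bracket is positive because $|V_j|\le M<1$. Therefore $\tau_j=1$ for all $j$. Now \eqref{eq:var} gives $v_j=V_j=\bar v_j$ and \eqref{eq:zeta} gives $\zeta_j=0$, almost everywhere. Hence also $p=\bar p_j$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:compact}.}
By Lemma~\ref{lem:cc}, a subsequence converges almost everywhere on all pipes to some $y$. Dominated convergence gives \eqref{eq:weak} and \eqref{eq:entropy} for $y$, and \eqref{eq:sc} holds because the sets $K_e$ are closed. By Lemma~\ref{lem:trace}, $y$ has strong traces. It remains to verify the nodal conditions.

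Fix a node $\nu$, and assume that its pipes start there. Along a further subsequence, the traces $(y^{n,e}(\nu,\cdot))_{e\in\mathcal E(\nu)}$ generate a Young measure $(\mu_t)$. Let $0\le\varphi\in C_c^1(0,T)$, and test the entropy inequality for $y^{n,e}$ with $\varphi(t)(1-x/\delta)^+$. By \eqref{eq:green},
\[
\frac1\delta\int_0^\delta\!\!\int_0^TF_\xi(y^{n,e})\varphi\D t\D x\le\int_0^TF_\xi(y^{n,e}(\nu,t))\varphi\D t+C\delta,
\]
where $C$ is independent of $n$ and $\delta$. For $J$ in place of $F_\xi$, the two integrals differ by at most $C\delta$. Let first $n\to\infty$ and then $\delta\to0$. For almost every $t$, we obtain \eqref{eq:layer} with $\mu=\mu_t$ and $\bar y_e=y^e(\nu,t)$, first for rational $\xi$ and then for all $\xi\in(-1,1)$ by continuity.

If $\nu$ is a boundary node, the first component of the equality in \eqref{eq:layer} says that $A_em^e(\nu,\cdot)$ is the weak limit of $\mathfrak q^{n,\nu}$. This is \eqref{eq:bc}. If $\nu$ is a junction, then $\mu_t$ is supported in a compact subset of $\mathcal C$. Lemma~\ref{lem:junction} gives both \eqref{eq:cc} and the strong convergence of the traces. \qed

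\begin{remark}\label{rem:sharp}
The conclusion of Theorem~\ref{thm:compact} can fail under any Mach bound $M>1$. Join two horizontal frictionless pipes of equal cross section in series. Let $y^n=(1,M)$ on the first pipe and on the part $x<1/n$ of the second, and let $y^n=(M^2,M)$ on the rest. The jump is a stationary Lax shock, so $y^n$ is an entropy solution. It satisfies \eqref{eq:cc}, has constant injections, and obeys $|v|\le M$. The limit has the pressures $1$ and $M^2$ at the junction.
\end{remark}

\paragraph{Dissipation at the nodes.}
For Theorem~\ref{thm:ws} we use the relative entropy method \cite[Chapter V]{Dafermos}, with spatial weights as in boundary stabilization \cite{CAB}. Define
\begin{align*}
E_\xi(y|\bar y)&=E_\xi(y)-E_\xi(\bar y)-DE_\xi(\bar y)(y-\bar y),\\
F_\xi(y|\bar y)&=F_\xi(y)-F_\xi(\bar y)-DE_\xi(\bar y)(J(y)-J(\bar y)).
\end{align*}
The point is that, for a suitable $\xi$, the nodes produce no relative entropy, however far apart the two states are.

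\begin{lemma}\label{lem:diss}
Let $M<\beta<1$.
\begin{itemize}
\item[(a)] If $y,\bar y\in\mathcal S$ satisfy $|v|,|\bar v|\le M$ and $m=\bar m$, then $F_{-\beta}(y|\bar y)\le0$.
\item[(b)] If $(y_j),(\bar y_j)\in\mathcal C$, then $\sum_j\vartheta_jF_{-\beta}(y_j|\bar y_j)/E_{-\beta}(\bar y_j)\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Integrating $DF_\xi=DE_\xi\,DJ$ along the segment on which $m$ is constant gives
\[
F_{-\beta}(y|\bar y)=\int_{\bar p}^p\big(\partial_mE_{-\beta}(r,m)-\partial_mE_{-\beta}(\bar p,m)\big)\Big(1-\frac{m^2}{r^2}\Big)\D r .
\]
By \eqref{eq:hess}, $\partial_p\partial_mE_{-\beta}$ has the sign of $-\beta-v$, which is negative on this segment. The claim follows.

(b) Let $\sigma=\log(p/\bar p)$ and $\gamma=1/(1-\beta^2)>1$. For $\xi=-\beta$, formula \eqref{eq:hess} gives
\[
\frac{F_\xi(y_j|\bar y_j)}{E_\xi(\bar y_j)}=(v_j+\xi)\,\mathrm e^{\gamma(\sigma+\xi(v_j-\bar v_j))}+(\gamma-1)(\bar v_j+\xi)-\gamma\,\mathrm e^{\sigma}\big(v_j+\xi+\xi v_j(v_j-\bar v_j)\big).
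\]
Put $X=\sum_j\vartheta_jv_j(v_j-\bar v_j)$ and $\omega_j=\vartheta_j(1-v_j/\beta)>0$. Since $\sum_j\vartheta_jv_j=\sum_j\vartheta_j\bar v_j=0$, the sum in (b) equals
\[
-\beta\Big[\sum_j\omega_j\,\mathrm e^{\gamma(\sigma-\beta(v_j-\bar v_j))}+\gamma-1-\gamma\,\mathrm e^{\sigma}(1+X)\Big].
\]
Moreover, $\sum_j\omega_j=1$ and $\sum_j\omega_j(\sigma-\beta(v_j-\bar v_j))=\sigma+X$. Let $Z=\mathrm e^{\sigma+X}\ge\mathrm e^\sigma(1+X)$. By Jensen's inequality, the bracket is at least $Z^\gamma+\gamma-1-\gamma Z$, which is nonnegative.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ws}.}
Let $y$ be a network state with the same data as $\bar y$. Choose $M<\beta<1$ such that $M$ bounds the Mach numbers of both states, and let $\xi=\pm\beta$. The two states take values in a compact convex subset of $\mathcal S$. There, $E_\xi(y|\bar y)$ is comparable to $|y-\bar y|^2$, and $|F_\xi(y|\bar y)|\le C|y-\bar y|^2$.

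The Lipschitz state $\bar y$ satisfies \eqref{eq:entropy} with equality. Subtract this equality from \eqref{eq:entropy} for $y$, and subtract also the difference of the two identities \eqref{eq:weak} tested with $\phi\,DE_\xi(\bar y)$. For Lipschitz $\phi\ge0$ vanishing at $t=T$, we obtain from \eqref{eq:green}
\begin{equation}\label{eq:rel}
\iint_{Q_e}\big(E_\xi(y|\bar y)\phi_t+F_\xi(y|\bar y)\phi_x+W\phi\big)\ge\sum_\nu n^e(\nu)\int_0^T\big(F_\xi(y|\bar y)\phi\big)(\nu,t)\D t .
\end{equation}
Here we used \eqref{eq:euler} for $\bar y$ and the symmetry of $D^2E_\xi\,DJ$ to write
\begin{align*}
W={}&\big(DE_\xi(y)-DE_\xi(\bar y)\big)R_e(y)-R_e(\bar y)^\top D^2E_\xi(\bar y)(y-\bar y)\\
&-\bar y_x^\top D^2E_\xi(\bar y)\big(J(y)-J(\bar y)-DJ(\bar y)(y-\bar y)\big).
\end{align*}
Since $R_e$ is locally Lipschitz and $\bar y_x$ is bounded, $|W|\le C|y-\bar y|^2$.

Now take $\phi=\varphi(t)\chi^e_\xi$ with $\varphi\ge0$, $\varphi(T)=0$ and the Lipschitz weights
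\[
\chi^e_{-\beta}=\frac{A_e(1-x/\ell_e)}{E_{-\beta}(\bar y^e)},\qquad\chi^e_\beta=\frac{A_e\,x/\ell_e}{E_\beta(\bar y^e)} .
\]
Sum \eqref{eq:rel} over $e$ and $\xi=\pm\beta$. After reversing the pipes that end at a node, the integrand contributed by this node to the right-hand side is
\[
-\varphi\sum_{e\in\mathcal E(\nu)}A_e\frac{F_{-\beta}(y^e|\bar y^e)}{E_{-\beta}(\bar y^e)},
\]
which is nonnegative by Lemma~\ref{lem:diss}. The sum $\chi^e_{-\beta}+\chi^e_\beta$ is bounded away from zero, so
\[
\mathcal H(t)=\sum_{e}\sum_{\xi=\pm\beta}\int_0^{\ell_e}\chi^e_\xi\,E_\xi(y^e|\bar y^e)\D x
\]
is comparable to $\|y(t)-\bar y(t)\|_{L^2}^2$. Consequently $\int_0^T(\varphi'+C\varphi)\mathcal H\D t\ge0$, with $C$ independent of $\varphi$. The choice $\varphi=(T-t)\mathrm e^{-Ct}$ gives $\mathcal H=0$. \qed

\subsection{Proof of existence of equilibria}\label{sec:proof}

\begin{lemma}\label{lem:F}
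Under Assumption~\ref{ass}, the set $\mathfrak F$ is weakly sequentially compact in $U$.
\end{lemma}

\begin{proof}
Let $u^n\in\mathfrak F$, with network states $y^n$ satisfying \eqref{eq:sc}. Conditions \eqref{eq:private} and \eqref{eq:grid} define a bounded, closed and convex subset of $U$. Hence a subsequence converges weakly to some $u$ in this subset. The injections are linear and continuous in $u$, so they converge weakly as well. Theorem~\ref{thm:compact} provides a network state for $u$ that satisfies \eqref{eq:sc}.
\end{proof}

The potential of the affine Cournot game \cite{Slade,MS} takes the form
\[
\mathcal P(u)=\int_0^T\sum_{\nu\in\V^s}\Big[\bar a_\nu S_\nu-\frac{\bar b_\nu}{2}\Big(S_\nu^2+\sum_{i=1}^Ns_{i\nu}^2\Big)\Big]\D t-\sum_{i=1}^N\mathcal K_i(u_i).
\]

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds and $\mathfrak F$ is nonempty. Then $\mathcal P$ attains its maximum on $\mathfrak F$, and every maximizer is a generalized Nash equilibrium of \eqref{eq:game}. The same holds if $\mathfrak F$ is replaced by a nonempty intersection $\mathfrak F\cap\mathfrak G$, where $\mathfrak G\subset U$ is weakly sequentially closed.
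\end{theorem}

\begin{proof}
Since $\bar b_\nu\ge0$, the functional $\mathcal P$ is concave. It is also continuous on $U$, hence weakly upper semicontinuous. By Lemma~\ref{lem:F}, it attains its maximum on $\mathfrak F\cap\mathfrak G$ at some $\bar u$. Expanding $S_\nu^2$ shows that $\mathcal P-f_i$ does not depend on $u_i$. Thus, for every feasible $(u_i,\bar u_{-i})$,
\[
f_i(u_i,\bar u_{-i})-f_i(\bar u)=\mathcal P(u_i,\bar u_{-i})-\mathcal P(\bar u)\le0 .
\]
The first statement is the case $\mathfrak G=U$.
\end{proof}

The set $\mathfrak F$ is nonempty, for instance, if $y_0$ is a stationary network state with the gas at rest, since then $0\in\mathfrak F$.

\begin{remark}\label{rem:ext}
(a) \emph{Pressure decisions.} Suppose that, as in \cite{DGH}, the agents also choose $\hat p_{i\nu}\in[0,p_\nu^{\max}]$ subject to $\sum_i\hat p_{i\nu}=p^e(\nu,\cdot)$, where $p_\nu^{\max}$ bounds the pressure on $K_e$. This only restricts their deviations and does not affect their profits. So $\bar u$, together with $\hat p_{i\nu}=p^e(\nu,\cdot)/N$ for an associated state, is again an equilibrium.

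(b) \emph{Ramping limits.} Let $\mathfrak G$ impose a fixed Lipschitz bound on $u$ and the condition $u(t)\in Z$ for all $t$, where $Z$ is closed and possibly nonconvex. By the Arzel\`a--Ascoli theorem, $\mathfrak G$ is weakly sequentially closed. If $\mathfrak F\cap\mathfrak G\neq\emptyset$, the restricted game therefore has a Lipschitz equilibrium.

(c) \emph{Compressors with prescribed ratios.} Replace the pressure condition in \eqref{eq:cc} by equality of the quotients $p^e(\nu,t)/r^e_\nu(t)$, where the given measurable functions $r^e_\nu$ lie between positive constants. Since $J$ and $F_\xi$ are positively homogeneous, Lemma~\ref{lem:junction} applies for fixed $t$ to $y^e/r^e_\nu(t)$, with weights proportional to $A_er^e_\nu(t)$. Theorems~\ref{thm:compact} and~\ref{thm:main} remain valid.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that the coupled market with affine demand has an equilibrium under the full isothermal Euler equations, whenever the operational bounds are compact, subsonic and can be met. Convexity of the feasible set is not needed, because the game has a potential and the junction conditions pass to the limit.

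Several questions remain. We have proved uniqueness of the state only when a Lipschitz state exists. Remark~\ref{rem:sharp} shows that the Mach threshold is sharp for the compactness of states, but it does not exclude equilibria in supersonic regimes. Nonlinear demand destroys the potential in general, and injections at junctions are not covered by Lemma~\ref{lem:junction}. Finally, computing a maximizer of $\mathcal P$ is a global optimization problem that we have not addressed.

\appendix

\section{Strong traces}\label{app:trace}

We prove Lemma~\ref{lem:trace}. By reversing the pipe, it suffices to treat $x=0$. The blow-up strategy is due to Vasseur \cite{Vasseur}, and the reduction to a rigidity statement on a half-plane is also the route of \cite{Talamini}. The explicit entropies make the last step short. Let $|v|\le M<1$ on $K$.

\paragraph{Weak traces.}
For $|\xi|<1$, the distribution $D_\xi=C_\xi-\partial_tE_\xi(y)-\partial_xF_\xi(y)$ is a nonnegative measure. For $0\le\varphi\in C_c^1(0,T)$, the bounded function $x\mapsto\int F_\xi(y(x,t))\varphi\D t$ is therefore almost everywhere the sum of a Lipschitz function and a nonincreasing function. It follows that this function has an essential limit at $0$, and that $\int\varphi\D D_\xi<\infty$.

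Using countably many $\varphi$, we find a null set outside of which $F_\xi(y(x,\cdot))$ converges weakly-$*$ to some $B_\xi$ as $x\to0$, for all rational $\xi\in(-1,1)$. For these $\xi$ and $\phi\in C_c^1([0,\ell)\times(0,T))$,
\begin{equation}\label{eq:gg}
\iint\big(E_\xi(y)\phi_t+F_\xi(y)\phi_x+C_\xi\phi\big)+\int B_\xi(t)\phi(0,t)\D t=\int\phi\D D_\xi .
\end{equation}

Take any sequence $x_n\to0$ outside the null set along which $y(x_n,\cdot)$ generates a Young measure $(\mu_t)$ on $K$. Then $B_\xi(t)=\av{\mu_t,F_\xi}$. It suffices to show that almost every $\mu_t$ is a Dirac mass. Indeed, by \eqref{eq:riem}, $2(1\mp\xi)\log|F_\xi|\to w^\pm$ as $\xi\to\pm1$. So the values $B_\xi(t)$ determine this Dirac mass, and the strong limit does not depend on the sequence.

\paragraph{Blow-up.}
Almost every $t_0$ is, for all rational $\xi\in(-1,1)$, a Lebesgue point of $t\mapsto\av{\mu_t,F_\xi}$ and satisfies
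\[
D_\xi\big((0,r)\times(t_0-r,t_0+r)\big)=o(r)\quad\text{as }r\to0 .
\]
To see the latter, divide the left-hand side by $2r$. For each $\delta>0$, the upper limit is almost everywhere bounded by the density of the measure $D_\xi((0,\delta)\times\cdot\,)$. These densities tend to zero in $L^1_{\rm loc}$ as $\delta\to0$.

Fix such a $t_0$ and write $\mu=\mu_{t_0}$. By Lemma~\ref{lem:cc} and a diagonal argument, the functions $y(rx,t_0+rt)$ converge almost everywhere, along a sequence $r\to0$, to a $K$-valued function $Y$ on the half-plane $\{x>0\}$. Rescaling \eqref{eq:gg} gives, for all $\phi\in C_c^1(\R^2)$,
\begin{equation}\label{eq:half}
\iint_{x>0}\big(E_\xi(Y)\phi_t+F_\xi(Y)\phi_x\big)+\av{\mu,F_\xi}\int_\R\phi(0,t)\D t=0 .
\end{equation}
By analytic continuation, this holds for all $\xi\neq\pm1$. By density, it extends to all $\phi\in W^{1,1}(\{x>0\})$.

\paragraph{Rigidity.}
Take $\xi_1,\xi_2,\xi_3$ from \eqref{eq:xi} with $k\ge1/(1-M)$. Then $(1-M)/2\le v+\xi_j\le3$ on $K$. Define the positive bounded functions
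\[
\rho_j=\frac{E_j(Y)}{\av{\mu,F_j}},\qquad h_j=\frac{F_j(Y)}{\av{\mu,F_j}}=(v(Y)+\xi_j)\rho_j .
\]
By \eqref{eq:half}, there are Lipschitz functions $\Phi_j$ on $\{x\ge0\}$ with $\partial_t\Phi_j=h_j$, $\partial_x\Phi_j=-\rho_j$ and $\Phi_j(0,t)=t$.

Let $L=4/(1-M)$, $\psi=\exp(-Lx-|t|)$ and $\omega_j=-(\rho_j\psi_t+h_j\psi_x)$. Then $\rho_j\psi\le\omega_j\le(3L+1)\rho_j\psi$. Testing \eqref{eq:half} with $\psi$ gives $\iint\omega_j=2$, so
\begin{equation}\label{eq:low}
\iint\rho_j\psi\ge\frac{2}{3L+1}.
\end{equation}
If $G$ is Lipschitz and vanishes at $x=0$, testing with $G\psi$ gives
\begin{equation}\label{eq:G}
\iint G\,\omega_j=\iint\psi\,(\rho_jG_t+h_jG_x).
\end{equation}
For $G=\Phi_l-\Phi_j$, the last factor is $\rho_jh_l-h_j\rho_l=(\xi_l-\xi_j)\rho_j\rho_l$. Hence, for $j=2$ and $G=(\Phi_2-\Phi_3)^+$, the right-hand side of \eqref{eq:G} is nonpositive. This forces $\Phi_2\le\Phi_3$. Using \eqref{eq:G} twice more, we get
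\[
(\xi_2-\xi_1)\iint\psi\rho_1\rho_2=\iint(\Phi_2-\Phi_1)\omega_1\le\iint(\Phi_3-\Phi_1)\omega_1=(\xi_3-\xi_1)\iint\psi\rho_1\rho_3 .
\]
That is, $\iint\psi\rho_1\rho_2\le4\iint\psi\rho_1\rho_3$.

Apply \eqref{eq:cheb} to the law of $Y$ under the probability measure proportional to $\psi\D x\D t$. Together with \eqref{eq:low}, it bounds $\iint\psi\rho_1\rho_2$ from below by a positive constant independent of $k$. It also gives $\iint\psi\rho_1\rho_3\le C/(\av{\mu,F_1}\av{\mu,F_3})$, with $C$ independent of $k$. So $\av{\mu,F_1}\av{\mu,F_3}$ is bounded in $k$, and therefore so is $\av{\mu,E_1}\av{\mu,E_3}$. By \eqref{eq:dirac}, $w^+$ is constant on the support of $\mu$.

The substitution $(t,m)\mapsto(-t,-m)$ preserves the family of identities \eqref{eq:half} and exchanges $w^+$ and $w^-$. Thus $w^-$ is constant as well, and $\mu$ is a Dirac mass. \qed

\section{The linearized viscous model}\label{app:linear}

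In \cite{DGH}, the decisions $(g_i,s_i,c_i,\hat p_i)$ belong to $H^1(0,T)$. The state $z=(p,q)$ is subject to box constraints and solves, on each pipe,
\[
z_t-\varepsilon z_{xx}+\Theta z_x+\Xi(x,t)z=0.
\]
Here $\Theta$ is a constant off-diagonal matrix, and $\Xi$ comes from the linearization at a reference state $(\tilde p,\tilde q)$. Both components have Dirichlet data $z^\nu$ at the boundary nodes, and these depend linearly on the decisions. At the junctions, the four conditions \cite[(8)]{DGH} hold. The proof of \cite[Lemma 3.4]{DGH} treats the admissible set as bounded in $H^1$, which pointwise bounds do not ensure.

\begin{proposition}
(a) For every $N$, there are data satisfying \cite[Assumption 3.1]{DGH} for which the feasible set is nonempty and the game in $H^1$ has no generalized Nash equilibrium.

(b) Suppose \cite[Assumption 3.1]{DGH} holds and $\Xi$ is bounded. If the decisions are taken in $L^2$ and the state equation is understood in the very weak sense \eqref{eq:vw}, then an equilibrium exists whenever the feasible set is nonempty.
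\end{proposition}

\begin{proof}
(a) Connect a renewable plant $\nu_1$ by power lines to an electricity sale node $\nu_2$ and to a power-to-gas station $\nu_3$. Connect $\nu_3$ by a pipe to a hydrogen sale node $\nu_4$. Let $T=2$, $\kappa=0$, $\bar b=1$, $\bar a_{\nu_2}=(N+1)\mathbf 1_{(1,2)}$ and $\bar a_{\nu_4}=0$. Let $s^{\max}=c^{\max}=2$ and $g^{\max}=4$, and choose line capacities so large that they never bind. Take $z_0=0$, $(\tilde p,\tilde q)=(1,0)$, and arbitrary positive values for the other parameters. The zero decision is feasible.

Suppose there is an equilibrium. Agent $i$ can replace $s_{i\nu_2}$ by any $H^1$ function with values in $[0,2]$ and set $g_{i\nu_1}=s_{i\nu_2}+c_{i\nu_3}$, without affecting the gas. Such functions are dense in $L^2(0,2;[0,2])$. So $s_{i\nu_2}(t)$ is a pointwise best response for almost every $t$, which means that it is the projection of $\bar a_{\nu_2}(t)-S_{\nu_2}(t)$ onto $[0,2]$. All agents therefore sell the same amount, and the only solution is $s_{i\nu_2}=\mathbf 1_{(1,2)}$. This function is not in $H^1(0,2)$.

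(b) Let $\phi$ range over the test functions that are smooth on each $\overline{Q_e}$, vanish at $t=T$ and at the boundary nodes, and satisfy the four junction conditions. Integration by parts turns the state equation into
\begin{equation}\label{eq:vw}
\begin{aligned}
&\sum_e\iint_{Q_e}z\cdot\big(\phi_t+\varepsilon\phi_{xx}+\Theta^\top\phi_x-\Xi^\top\phi\big)+\sum_e\int_0^{\ell_e}z_0\cdot\phi(x,0)\D x\\
&\qquad=\varepsilon\sum_{\nu\in\V^H_\partial}\sum_{e\in\mathcal E(\nu)}n^e(\nu)\int_0^Tz^\nu\cdot\phi^e_x(\nu,t)\D t .
\end{aligned}
\end{equation}
These conditions are affine and continuous in $(u,z)\in L^2\times L^2$. The feasible pairs $(u,z)$ thus form a bounded, closed and convex set, whose projection to the decisions is weakly sequentially compact. The proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\end{document}
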